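# How Large a Pool Does a Diverse Batch Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch active learners such as Cluster-Margin inspect $n$ unlabeled examples and send $k$ of them to be labeled. Their theoretical advantage is measured by the factor $\beta$ by which the selected batch shrinks the diameter of the version space, relative to a random batch. We ask how the best possible $\beta$ depends on the size of the pool. For homogeneous halfspaces in any fixed dimension $d\ge3$, with an angular density bounded above and below, we show that it has order
$$\frac{\log(2+k^{d-1}/n)}{\log k}$$
for every $n\ge k$. A gain of more than a constant factor therefore requires a pool of size $k^{d-1-o(1)}$, whereas for thresholds any unbounded ratio $n/k$ suffices. We also show that drawing random points from balanced clusters gains at most a constant factor, for any clustering and any pool size. The lower bound rests on a counting theorem: every economical covering of the sphere by thin zones contains a large subfamily with a short description.

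## 1 Introduction

Unlabeled data is usually much cheaper than labels. A batch active learner exploits this by collecting more candidates than it can afford to label and discarding the redundant ones. The Cluster-Margin algorithm of Citovsky et al. [2021], for instance, collects ten candidates per label in its large-scale experiments, and thins them by sampling at random within clusters.

To explain the benefit, those authors introduced *$\beta$-efficient volume-based samplers*, whose batches leave a version space of diameter at most $\beta$ times that left by a random batch. For thresholds on a line, equally spaced queries give $\beta=O(1/\log k)$, because the largest gap in a random sample exceeds the average gap by a logarithmic factor. One random point from each of $k$ equal intervals does as well. For halfspaces, they showed that $\beta=\Omega(1/\log k)$ under a distribution supported on a line. They left open whether cluster sampling and volume-based sampling agree more generally.

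Their analysis assumes $k=o(\sqrt n)$, and the pool size plays no further role. For thresholds this is harmless: a pool of $\gamma k$ points has gaps of mass $O(\log(\gamma k)/(\gamma k))$, so it already yields $\beta=O(1/\gamma+1/\log k)$. In higher dimension, labeling the whole pool would still shrink the version space at this rate. However, each selected point must now serve many different hyperplanes, and a good pool need not contain a good batch.

We determine when it does. Our results are the following.

- We give a sampler that attains diameter $O\big(\log(2+k^{d-1}/n)/k\big)$ for homogeneous halfspaces in fixed dimension $d\ge 3$.
- We prove a matching lower bound that holds simultaneously for all $k$-subsets of the pool. The full gain of $\log k$ is thus available exactly when $n=\Omega(k^{d-1})$.
- We extend the lower bound to randomized samplers. It shows that sampling from balanced clusters cannot improve on a random batch by more than a constant factor, however large the pool is.

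### 1.1 Related Work

The closest work is Citovsky et al. [2021], from which we take the efficiency measure and the idea of placing queries near a one-dimensional set. The role of the pool size for *adaptive* learners of halfspaces is studied by Diakonikolas et al. [2024] and Sharma [2026]. Our question concerns a single non-adaptive batch.

A batch of small diameter is an $\varepsilon$-net for the disagreement regions of pairs of halfspaces. Random samples give nets of size $O(\varepsilon^{-1}\log\varepsilon^{-1})$ [Haussler and Welzl, 1987]. Pach and Tardos [2013] showed that some geometric set systems need the logarithm. For lines in the plane, Hoshen and Samotij [2026] proved this following Alon [2012], Balogh and Solymosi [2018], and Balogh and Samotij [2020].

These results concern specially constructed point sets with their own counting measure. Hoshen and Samotij use a random set that is sparse enough to miss some ranges entirely, and show that a net must keep a constant fraction of it. In our terms, this is the regime $n=O(k)$. We must handle pools that are polynomially larger than the batch and meet every relevant range many times. In that regime, the only lower bounds we know of are $\Omega(1/k)$, from volume, and $\Omega(\log n/n)$, from labeling the whole pool.

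Our conclusions contrast with those for discrepancy. Constant-factor oversampling reduces the discrepancy of random points for boxes to a polylogarithm [Dwivedi et al., 2019; Ezeunala et al., 2026].

Encoding a set through a small sample of itself follows the hypergraph container method [Balogh et al., 2015; Saxton and Thomason, 2015], although we use no container theorem. Our decoder uses the estimator of Good and Toulmin [1956], with the Poisson smoothing of Orlitsky et al. [2016]. The repair step of our sampler is in the spirit of the resampling of Chazelle and Friedman [1990].

## 2 Algorithm

Labels of homogeneous halfspaces depend only on directions, so we take the data distribution $\mathcal D$ to live on the unit sphere $\mathbb S^{d-1}$. We fix $d\ge3$ and $K\ge1$, and assume that the density of $\mathcal D$ with respect to the uniform distribution lies in $[1/K,K]$. The pool $X$ consists of $n=n(k)\ge k$ independent draws from $\mathcal D$.

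Unless stated otherwise, constants depend only on $d$ and $K$. "With high probability" means with probability tending to one as $k\to\infty$. We write $\mathrm{cap}(z,h)$ for the set of unit vectors within Euclidean distance $h$ of $z$.

Our sampler concentrates its queries near the *skeleton* $\Gamma$, the union of the $\binom d2$ coordinate great circles.

**Initialization step.** Put
$$L=2+k^{d-1}/n,\qquad \rho=\frac{C_2\log L}{k},$$
$$r_j=2^jC_1L^2,\qquad h_j=r_j\rho,\qquad n_j=\lceil C_0r_j\log r_j\rceil,$$
where $C_0,C_1,C_2$ are large constants chosen in that order. Let $J$ be the largest index with $h_J\le1/(12d)$. For $0\le j\le J$, let $\Gamma_j$ be a maximal $h_j$-separated subset of $\Gamma$. For $j<J$, give each $z\in\Gamma_j$ a parent in $\Gamma_{j+1}$ within distance $h_{j+1}$.

**Sampling step.** For $z\in\Gamma_j$, let $X_j(z)$ be the first $n_j$ pool points in $\mathrm{cap}(z,4h_j)$, or all of them if there are fewer. The batch starts as the union of the sets $X_0(z)$.

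**Repair step.** Call $(j,z)$ *good* if, for every unit vector $w$ with $|w\cdot z|\le2h_j$, some $x\in X_j(z)$ satisfies $-\rho\le w\cdot x<0$. Whenever a pair is not good, we add the sample of its parent.

> **Algorithm 1: Skeleton sampler**
>
> **Require:** pool $X$, batch size $k$.
> 1. If $L>k^{1/4}$ or $h_0>1/(12d)$, return the first $k$ points of $X$.
> 2. Draw $n'\sim\mathrm{Poisson}(n/2)$, and form the sets $X_j(z)$ from the first $\min(n,n')$ points.
> 3. $S\gets\bigcup_{z\in\Gamma_0}X_0(z)$.
> 4. For each $j<J$ and $z\in\Gamma_j$ with $(j,z)$ not good, $S\gets S\cup X_{j+1}(\mathrm{parent}(z))$.
> 5. Pad or truncate $S$ to $k$ pool points and return it.

Line 2 only serves to simplify the analysis.

## 3 Theoretical Analysis

Let the current version space $V\subseteq\mathbb S^{d-1}$ be any set, fixed before the pool is drawn, that contains a cap of radius $1/K$. Write
$$\mathrm{dist}(w,w')=\Pr_{x\sim\mathcal D}[\mathrm{sign}(w\cdot x)\ne\mathrm{sign}(w'\cdot x)].$$
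This is within a factor $K$ of $\theta(w,w')/\pi$, where $\theta$ denotes the angle.

**Definition 3.1.** The *diameter* of a batch $S$ is
$$D(S)=\sup\{\mathrm{dist}(w,w'): w,w'\in V\text{ give the same labels to }S\}.$$
The *efficiency* of a batch of size $k$ is $\beta(S)=D(S)/D(S^u)$, where $S^u$ is a uniformly random $k$-subset of $X$. We write $\beta^*$ for its minimum over all $k$-subsets of $X$.

The diameter is taken in the worst case over the target, as in the proofs of Theorems 4.2 and 4.3 of Citovsky et al. [2021].

### 3.1 The Optimal Efficiency of Volume-Based Sampling

We begin with the guarantee for our sampler. Both theorems are proved in Appendix A.

**Theorem 3.2.** *With high probability, Algorithm 1 returns a batch with*
$$D(S)\le C\,\frac{\log(2+k^{d-1}/n)}{k}.$$

Call a randomized sampler *$q$-spread* if, given the pool, every set $A$ of pool points is contained in the batch with probability at most $q^{|A|}$. Every sampler is $1$-spread, including the one that minimizes $D$ by exhaustive search. The following is our main result.

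**Theorem 3.3.** *There is $c>0$ such that, for any $q=q(k)\in[k/n,1]$, the batch of $k$ points chosen by any $q$-spread sampler satisfies, with high probability,*
$$D(S)\ge c\,\frac{\log\big(2+k^{d-1}/(qn)\big)}{k}.$$

This is tight for every $q$: run Algorithm 1 on $\lfloor qn\rfloor$ pool points chosen at random. Taking $n=k$ in both theorems gives $D(S^u)=\Theta(\log k/k)$, and we obtain the answer to our question.

**Corollary 3.4.** *With high probability,*
$$\beta^*=\Theta\left(\frac{\log(2+k^{d-1}/n)}{\log k}\right).$$

| Pool size | Order of $\beta^*$ |
|---|---|
| $k\le n\le k^{d-1-\delta}$, with $\delta>0$ fixed | $1$ |
| $n=k^{d-1}/\log k$ | $\log\log k/\log k$ |
| $n\ge k^{d-1}$ | $1/\log k$ |

In particular, the assumption $k=o(\sqrt n)$ guarantees the full gain when $d=3$. When $d\ge4$, it guarantees no more than a constant factor.

The proof of Theorem 3.3 has three parts.

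1. If $D(S)$ is small, thin zones $\{w:|w\cdot x|\le\rho\}$, $x\in S$, cover a cap of hypotheses. Let $b$ be their total measure.
2. We replace chosen points by random ones wherever this is economical. A large subset $T$ survives, and each of its points is much more useful than any point that could be added.
3. This gap lets a decoder recognize $T$ from a small sample, at a cost of $O(b)$ bits per point. A random pool contains a set with so short a description only if $b=\Omega(\log(k^{d-1}/n))$.

### 3.2 Connection to Cluster-Margin

The sampling step of Cluster-Margin draws a prescribed number $s_Q$ of points uniformly from each cluster $Q$ of candidates. If $s_Q\le q|Q|$ for all $Q$, this step is $q$-spread, regardless of how the clusters were computed from the pool. Theorem 3.3 gives the following.

**Corollary 3.5.** *If no cluster is sampled at more than a constant multiple of the average rate $k/n$, then $\beta(S)=\Omega(1)$ with high probability, for every pool size.*

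For $n\ge k^{d-1}$, balanced cluster sampling is therefore worse than the best volume-based sampler by a factor of order $\log k$. The equivalence between the two for thresholds fails in every dimension $d\ge3$.

Our results also apply to candidates drawn from a low-margin region, as in the Cluster-MarginV variant. Suppose the data is standard Gaussian and the pool is drawn conditionally on $|x_1|\le b_0\le1/2$. Suppose also that $V\subseteq\mathrm{cap}(e_1,b_0)$ contains a cap of radius $b_0/K$. The substitutions $x_1\mapsto x_1/b_0$ and $w_1\mapsto b_0w_1$ preserve all labels. The transformed pool has density comparable to $e^{-|x|^2/2}$ on $\{|x_1|\le1\}$, so its angular density is bounded above and below uniformly in $b_0$.

A hypothesis in $V$ is proportional to $(1,b_0u)$ with $|u|\le2$, and becomes $(1,u)$. Angles within $V$ are thus multiplied by $\Theta(1/b_0)$, and the image of $V$ contains a cap of constant radius. The common factor cancels in $\beta$, so both corollaries hold unchanged. In particular, for any fixed ratio $\gamma=n/k$ and large $k$, the efficiency is bounded below by a constant independent of $\gamma$.

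## 4 Conclusion

For halfspaces, the logarithm that a random batch loses can be removed only with a pool of order $k^{d-1}$, and it cannot be removed by sampling from balanced clusters. Our bounds are asymptotic in $k$ and concern the worst-case target under a bounded density. They are consistent with the constant-factor savings that Cluster-Margin achieves in experiments. We have not determined how the constants depend on $d$, which is the natural next question.

## A Extended Theoretical Analysis

We use three standard facts.

- **Nets** [Haussler and Welzl, 1987; Blumer et al., 1989]. In a class of VC dimension $v$, a sample of $C\eta^{-1}(v\log(2/\eta)+\log(2/\delta))$ independent points meets every set of probability at least $\eta$, except with probability $\delta$. Here $C$ is absolute.
- **Laguerre polynomials** [Szegő, 1975, §7.21]. For $x\ge0$ and every integer $s\ge0$, we have $\big|\sum_l\binom sl(-x)^l/l!\big|\le e^{x/2}$.
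- **Self-bounding functions** [Boucheron et al., 2000]. Let $\xi\ge0$ be a function of independent variables, and let $\xi_l$ be a function of all but the $l$th. If $0\le\xi-\xi_l\le1$ and $\sum_l(\xi-\xi_l)\le\xi$, then
$$\Pr[|\xi-\mathbb E\xi|\ge t]\le2\exp\big(-t^2/(2\mathbb E\xi+2t/3)\big).$$

### A.1 Proof of Theorem 3.2

If $L>k^{1/4}$, the net theorem for disagreement regions gives $D(S)=O(\log k/k)=O(\log L/k)$. So assume $L\le k^{1/4}$. Then $\rho\to0$ and $h_0\to0$.

Since $n'\le n$ with high probability, we may treat the points used in line 2 as a Poisson process of intensity $(n/2)\mathcal D$, ordered by independent uniform time stamps.

**Each pair is likely to be good.** Suppose $|w\cdot z|\le2h_j$. The equator $w^\perp$ contains a unit vector within $3h_j$ of $z$. The slab $\{x:-\rho\le w\cdot x<0\}$ therefore has conditional probability $\Omega(1/r_j)$ in $\mathrm{cap}(z,4h_j)$. Slabs have bounded VC dimension. For large $C_0$, a sample of $n_j$ points from the cap thus meets all these slabs, except with probability $r_j^{-3}/2$.

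Since $\rho\ge1/k$ and $d\ge3$, the expected number of points in the cap is at least
$$cnh_j^{d-1}\ge cr_j^2/L\ge c\sqrt{C_1}\,r_j^{3/2}.$$
For large $C_1$ this exceeds $2n_j$, and the cap has fewer than $n_j$ points with probability at most $e^{-n_j/4}\le r_j^{-3}/2$. Hence $(j,z)$ fails to be good with probability at most $r_j^{-3}$.

**The batch is not truncated.** Let $b_j$ count the failures at level $j$. As $|\Gamma_j|=O(1/h_j)$, we have $\mathbb Eb_j=O(r_j^{-4}/\rho)$. Each cap meets $O(1)$ others of its level, and disjoint caps are independent, so $\mathrm{Var}\,b_j=O(\mathbb Eb_j)$.

The repair cost is at most $\sum_jn_{j+1}b_j$. This sum has mean $O(1/\rho)$ and standard deviation at most $\sum_jn_{j+1}\sqrt{\mathrm{Var}\,b_j}=O(\rho^{-1/2})$. Line 3 uses $O(\log r_0/\rho)$ points. By Chebyshev's inequality, with high probability the total is $O(\log r_0/\rho)$, which is at most $k$ for large $C_2$.

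Moreover $r_J=\Omega(1/\rho)$, so $\mathbb Eb_J=O(\rho^3)$. With high probability every pair at level $J$ is good.

**The diameter is small.** Let $w$ and $w'=w\cos\theta+v\sin\theta$ agree on $S$, where $v\perp w$ is a unit vector and $\theta\in[0,\pi]$. Since $\sum_{i<l}(w_iv_l-w_lv_i)^2=1$, some pair has $|w_iv_l-w_lv_i|\ge1/d$. Normalizing $\pm(w_ie_l-w_le_i)$ gives $p\in\Gamma$ with $w\cdot p=0$ and $v\cdot p\ge1/d$.

Take $z_0\in\Gamma_0$ within $h_0$ of $p$, and let $z_1,z_2,\dots$ be its ancestors, so that $|p-z_j|\le2h_j$. For the first $j$ with $(j,z_j)$ good, we have $X_j(z_j)\subseteq S$. Hence some $x\in S$ satisfies $-\rho\le w\cdot x<0$ and $|x-p|\le6h_j\le1/(2d)$.

Then $v\cdot x\ge1/(2d)$, and $w'\cdot x\le0$ forces $\theta<\pi/2$ and $\sin\theta\le2d\rho$. Thus $D(S)\le Kd\rho$. ∎

### A.2 Proof of Theorem 3.3

We first work in an abstract setting. Let $(W,\sigma)$ be a probability space, and let $Y\subseteq\mathbb Z^m\cap[0,\Delta)^m$ carry the maximum norm. Each $y\in Y$ has a measurable *zone* $Z_y\subseteq W$, and we write $Z_A=\bigcup_{y\in A}Z_y$. We assume that, for some $\varepsilon\in(0,1]$ and $\kappa\ge1$:

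- **(Z1)** $\sigma(Z_y)\le\varepsilon$ for all $y$.
- **(Z2)** If $A\subseteq Y$ has diameter at most $H$ and lies at distance at least $H'$ from $y$, where $H\ge1$ and $H'\ge2$, then $\sigma(Z_y\cap Z_A)\le\kappa\varepsilon H/H'$.

Let $\sigma_y$ be the restriction of $\sigma/\varepsilon$ to $Z_y$. Its mass is at most one. For $T\subseteq Y$ and a nonnegative measure $\nu$ on $Y$, define
$$g_{T,\nu}(w)=\mathbf 1[w\notin Z_T]\,e^{-\nu\{y\,:\,w\in Z_y\}},\qquad f_{T,\nu}(y)=\int g_{T,\nu}\,d\sigma_y.$$
Thus $g_{T,\nu}(w)$ is the probability that $w$ is left uncovered by $T$ together with a Poisson sample of intensity $\nu$. The quantity $f_{T,\nu}(y)$ is the normalized gain from adding $y$.

**Definition A.1.** Let $a,N$ be positive integers and $\tau=e^{-a}$. A nonempty set $T\subseteq Y$ is *$(a,N)$-critical* if there is $\nu$ with $|T|+\nu(Y)\le N$ such that
$$f_{T,\nu}(y)\le3\tau\quad\text{for all }y\in Y,\qquad f_{T\setminus\{x\},\nu}(x)\ge8\tau\quad\text{for all }x\in T.$$

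#### Every small cover contains a critical set

**Lemma A.2.** *If $Z_U=W$ and $|U|\le b/\varepsilon$, then $U$ contains an $(a,N)$-critical set $T$ with $|T|>1/(2\varepsilon)$ and $aN\le5120\,b|T|$.*

*Proof.* Put $\bar\alpha=64b$. For $\alpha\in(0,\bar\alpha]$, $T\subseteq U$ and any $\nu$, write $s=\varepsilon|T|$, $v=\varepsilon\nu(Y)$ and $F=\int g_{T,\nu}\,d\sigma$. Define
$$R=e^\alpha F+v+8s,\qquad \Phi=R\left(\frac1\alpha+\frac1{\bar\alpha}\right).$$
By (Z1), $F\ge1-s-v$, so $R\ge1$. Hence $\Phi\to\infty$ as $\alpha\to0$ or $v\to\infty$, and $\Phi$ has a minimizer $(\alpha,T,\nu)$. Comparison with $(\bar\alpha,U,0)$ gives $\Phi\le1/4$, so $1\le R\le\alpha/4$.

Increasing $\nu(y)$ cannot decrease $R$, which gives $f_{T,\nu}(y)\le e^{-\alpha}$. Deleting $x$ from $T$ cannot decrease $R$, which gives $f_{T\setminus\{x\},\nu}(x)\ge8e^{-\alpha}$.

Suppose $s\le1/2$. Jensen's inequality on $W\setminus Z_T$ gives $F\ge e^{-2v}/2$. Since $v\le\alpha/4$, we get $R\ge e^{\alpha/2}/2>\alpha/4$, a contradiction. So $s>1/2$.

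Finally, multiply both $\alpha$ and $\nu$ by $1-\eta$. By concavity, the first term of $R$ becomes at most
$$(e^\alpha F)^{1-\eta}\le(1-\eta)e^\alpha F+\eta.$$
Minimality then gives
$$\Phi\le\big((1-\eta)R+\eta(1+8s)\big)\left(\frac1{(1-\eta)\alpha}+\frac1{\bar\alpha}\right),$$
with equality at $\eta=0$. The derivative of the right side at zero is therefore nonnegative. This reads
$$\alpha R\le(1+8s)(\bar\alpha+\alpha)\le1280\,bs.$$
Take $a=\lceil\alpha\rceil\le2\alpha$ and $N=\lceil R/\varepsilon\rceil\le2R/\varepsilon$. ∎

#### Estimating gains from a sample

For a function $\varphi$ on the nonnegative integers, put $\|\varphi\|=\sum_{r\ge0}(r+1)|\varphi(r)|$. The next lemma is the smoothed Good–Toulmin estimator in the form we need.

**Lemma A.3.** *For $t\in(0,1)$ and $\lambda>0$, there is $\varphi$ with $\varphi(0)=1$, $\|\varphi\|\le e^{2\lambda/t}$, and $|\mathbb E\varphi(\mathrm{Bin}(s,t))|\le e^{-\lambda/2}$ for every integer $s\ge1$.*

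*Proof.* Let $\Lambda\sim\mathrm{Poisson}(\lambda)$ and $\varphi(r)=(1-1/t)^r\Pr[\Lambda\ge r]$. Then $|\varphi(r)|\le(\lambda/t)^r/r!$, and $r+1\le2^r$ gives the norm bound. Using $\sum_{r\le l}(-1)^r\binom sr=(-1)^l\binom{s-1}l$, we find
$$\mathbb E\varphi(\mathrm{Bin}(s,t))=(1-t)^s\sum_r(-1)^r\binom sr\Pr[\Lambda\ge r]=(1-t)^se^{-\lambda}\sum_l\binom{s-1}l\frac{(-\lambda)^l}{l!}.$$
The Laguerre bound finishes the proof. ∎

**Lemma A.4.** *Let $\mu$ be a measure of mass at most one. Consider finitely many independent random sets, each taking finitely many values, all of measure at most $\eta\le1$. Let $u(w)$ count the sets containing $w$. For any fixed $G$ with $|G|\le1$ and any $\varphi$ with $\|\varphi\|<\infty$,*
$$\left|\int G\,\big(\varphi(u)-\mathbb E\varphi(u)\big)\,d\mu\right|\le8\|\varphi\|\eta^{1/4},$$
*except with probability $15\exp(-\eta^{-1/2}/3)$.*

*Proof.* Comparing increments shows that
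$$\varphi(u)=\varphi(0)+\sum_{r\ge1}c_r\min(u,r),\qquad c_r=2\varphi(r)-\varphi(r-1)-\varphi(r+1).$$
Also $\sum_rr|c_r|\le4\|\varphi\|$.

Let $G^\pm$ be the positive and negative parts of $G$, and put $\xi=\eta^{-1}\int G^\pm\min(u,r)\,d\mu$. Deleting one set decreases $\xi$ by an amount in $[0,1]$. These decrements sum to $\eta^{-1}\int G^\pm u\mathbf 1[u\le r]\,d\mu\le\xi$, so $\xi$ is self-bounding.

Since $\mathbb E\xi\le r/\eta$, we have $\eta|\xi-\mathbb E\xi|\le r\eta^{1/4}$, except with probability $2\exp(-r\eta^{-1/2}/3)$. Sum over both signs and all $r\ge1$. ∎

#### There are few critical sets

**Lemma A.5.** *If $N\ge\log\Delta$, the number of $(a,N)$-critical sets is at most $\exp(CaN)$, where $C$ depends only on $m$ and $\kappa$.*

Listing the points of $T$ would cost about $\log\Delta$ bits each. The content of the lemma is that the cost does not depend on $\Delta$.

*Proof.* Fix a critical set $T$ with witness $\nu$. We construct a random binary string of expected length $O(aN)$ from which $T$ can always be recovered by a decoder who knows only $a$, $N$ and the zones. Each critical set then has its own string of length $O(aN)$, which proves the lemma. Implied constants in this proof depend only on $m$ and $\kappa$.

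**Step 1: scales.** Let $H_j=2^{Ma2^j}$ for $j\ge0$, where $M=M(m,\kappa)$ is a large integer. A *$j$-cube* is a cell of the standard partition of $\mathbb Z^m$ into cubes of side $H_j$. These partitions are nested, and $H_{j+1}=H_j^2$. Let $I\ge1$ be least with $H_I\ge\Delta$. Then $Y$ lies in one $I$-cube, and $I=O(N)$.

Let $B_j(y)$ be the union of the $3^m$ $j$-cubes equal or adjacent to the one containing $y$. Put $A_j(y)=B_{j+1}(y)\setminus B_j(y)$. By (Z2), every $(j-1)$-cube $Q\subseteq A_j(y)$ satisfies
$$\sigma_y(Z_{Q\cap Y})\le\eta_j:=\kappa/H_{j-1}.\tag{1}$$

Call the $i$-cube containing $y$ *heavy* if $B_i(y)$ meets $T$ or has $\nu$-mass at least $1/2$. There are at most $2\cdot3^mN$ heavy $i$-cubes.

Let $f_i(y)$ be the value of $f_{T,\nu}(y)$ after deleting the parts of $T$ and $\nu$ inside $B_i(y)$. Criticality gives
$$\begin{aligned}
f_i(y)&\ge8\tau&&\text{if }y\in T,\\
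f_i(y)&\le3e^{1/2}\tau<5\tau&&\text{if the $i$-cube of $y$ is not heavy.}
\end{aligned}\tag{2}$$

**Step 2: the sample.** Let $P$ contain $T$, and each other $y\in Y$ independently with probability $1-e^{-\nu(y)}$. Then $\mathbb E|P|\le N$, and
$$f_i(y)=\int\Pr[w\notin Z_{P\setminus B_i(y)}]\,d\sigma_y(w).$$

At each stage $j=1,\dots,I-1$, *mark* every $(j-1)$-cube independently with probability $2^{-j}$. A $(j-1)$-cube $Q$ is *eligible* if it meets $P$ and the $(j+1)$-cube containing it also meets $P\setminus Q$. It is *recorded* if it is marked and eligible. Eligibility prevents us from paying for an isolated group of points at every scale.

Let $\varphi_j$ be given by Lemma A.3 with $t=2^{-j}$ and $\lambda=2a+2$. For fixed $y$, let $u_j(w)$ count the recorded $(j-1)$-cubes $Q\subseteq A_j(y)$ with $w\in Z_{P\cap Q}$. Define
$$\hat f_i(y)=\int\prod_{j=i}^{I-1}\varphi_j(u_j)\,d\sigma_y.$$

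**Step 3: accuracy.** We claim that, for all $y\in Y$ and $1\le i<I$,
$$\Pr\big[|\hat f_i(y)-f_i(y)|>\tau\big]\le H_i^{-5m}.\tag{3}$$

Define $u_j'$ like $u_j$, but counting all marked cubes, and put $\psi_j(w)=\mathbb E\varphi_j(u_j'(w))$. Given $P$, the count $u_j'(w)$ is binomial. By Lemma A.3, $\mathbb E[\varphi_j(u_j'(w))\mid P]$ equals one if $w\notin Z_{P\cap A_j(y)}$, and otherwise has absolute value at most $\tau/2$. In particular $|\psi_j|\le1$.

The sets $P\cap A_j(y)$, $i\le j<I$, are independent and partition $P\setminus B_i(y)$. Consequently,
$$\left|\int\prod_{j=i}^{I-1}\psi_j\,d\sigma_y-f_i(y)\right|\le\tau/2.\tag{4}$$

Next we telescope:
$$\prod_j\varphi_j(u_j)-\prod_j\psi_j=\sum_jG_j\big(\varphi_j(u_j)-\psi_j\big),\qquad G_j=\prod_{i\le l<j}\varphi_l(u_l)\prod_{j<l<I}\psi_l.$$
Here $|G_j|\,\|\varphi_j\|\le\prod_{l\le j}e^{2\lambda2^l}\le e^{16a2^j}$. We bound the $j$th term using two observations.

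- The set $A_j(y)$ lies in $3^m$ $(j+1)$-cubes, so it contains at most $3^m$ ineligible $(j-1)$-cubes that meet $P$. By (1), $u_j=u_j'$ outside a set of $\sigma_y$-measure $3^m\eta_j$.
- The function $G_j$ depends only on $P\cap B_j(y)$ and the marks of stages below $j$. This includes the eligibility tests, because $B_{l+1}(y)$ is a union of $(l+1)$-cubes. So $G_j$ is independent of $P\cap A_j(y)$ and the marks of stage $j$. We may condition on it and apply Lemma A.4 to $u_j'$, with one random set for each $(j-1)$-cube in $A_j(y)$.

It follows that, except with probability $15\exp(-\eta_j^{-1/2}/3)$, the integral of the $j$th term has absolute value at most
$$e^{16a2^j}\big(2\cdot3^m\eta_j+8\eta_j^{1/4}\big).$$
Recall that $\eta_j=\kappa2^{-Ma2^{j-1}}$. For large $M$, uniformly in $a,j\ge1$, this bound is at most $2^{-j-1}\tau$. The exceptional probabilities, summed over $j\ge i$, are then at most $H_i^{-5m}$. Together with (4), this proves (3).

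**Step 4: decoding.** The decoder constructs sets
$$Y=\mathcal C_I\supseteq\mathcal C_{I-1}\supseteq\dots\supseteq\mathcal C_1\supseteq T$$
such that every point of $\mathcal C_i$ lies in a heavy $i$-cube. This holds for $i=I$ because $T$ is nonempty.

Given $\mathcal C_{i+1}$, the decoder knows $\Omega_i=\bigcup_{y\in\mathcal C_{i+1}}B_{i+1}(y)$. This set has at most $2\cdot9^mNH_i^{2m}\le NH_i^{3m}$ points. The string now specifies:

- (a) the set $P\cap Q$ for every recorded $(i-1)$-cube $Q\subseteq\Omega_i$;
- (b) the set $\mathcal E_i=\{y\in\mathcal C_{i+1}:|\hat f_i(y)-f_i(y)|>\tau\}$ and its intersection with $T$.

For $y\in\mathcal C_{i+1}$ and $j\ge i$, we have $A_j(y)\subseteq\Omega_j$. So the decoder can compute $\hat f_i(y)$ from the data received so far. It sets
$$\mathcal C_i=\{y\in\mathcal C_{i+1}\setminus\mathcal E_i:\hat f_i(y)\ge7\tau\}\cup(T\cap\mathcal E_i).$$
By (2), $\mathcal C_i$ contains $T$ and lies in heavy $i$-cubes. At the end, the string specifies $T$ as a subset of $\mathcal C_1$.

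**Step 5: length.** A subset $A$ of a known set of size at most $NH_i^{3m}$ has a self-delimiting description of length
$$O\big(|A|\,a2^i+N/H_i+1\big).\tag{5}$$
To obtain it, cut the known set into at most $N/H_i+1$ blocks of size at most $H_i^{3m+1}$, and list the elements block by block with one-bit separators. The terms $N/H_i+1$ sum to $O(N)$ over all stages, so we only track the first term.

The final description of $T$ costs $O(aN)$. The set $\mathcal E_i$ lies in the deterministic union of the heavy $(i+1)$-cubes, so (3) gives $\mathbb E|\mathcal E_i|\le N/H_i$. The items (b) therefore cost $O(aN)$ in expectation.

For the items (a), fix in advance an order of the $I$-cube in which every smaller cube is an interval. Condition on $P$ and list it in this order. The *level* of a consecutive pair of points is the least $h\ge0$ for which they share an $h$-cube.

At stage $i$ we send the first point of each cube in (a) using (5). Every eligible $(i-1)$-cube contains one point of a consecutive pair of level $i$ or $i+1$. Each pair is charged by at most two cubes at each of two stages, so there are at most $4|P|$ eligible cubes over all stages. Each has expected cost $2^{-i}\cdot O(a2^i)=O(a)$.

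We send each remaining point of such a cube relative to its predecessor. We give the level $h$ of the pair in unary and the position inside their common $h$-cube, with a flag to signal the end of the list. This takes $O(a2^h)$ bits. It happens only at stages $i>h$, each time with probability at most $2^{-i}$. The expected cost per point is thus $O(a2^h)\sum_{i>h}2^{-i}=O(a)$.

Since $\mathbb E|P|\le N$, the expected total length is $O(aN)$. ∎

#### Completing the proof

**The zones.** Let $\mathrm{cap}(w_0,1/K)\subseteq V$. Take $W=\mathrm{cap}(w_0,1/(2K))$, with its uniform probability measure $\sigma$. For small $\rho>0$, map $x\in\mathbb S^{d-1}$ to the point $y(x)\in\mathbb Z^{d^2}$ with entries $\lfloor(1+x_ix_l)/\rho\rfloor$. Let $Y$ be the image of this map, so that $m=d^2$ and $\Delta=3/\rho$. Choose a preimage $x_y$ of each $y\in Y$, and set
$$Z_y=\{w\in W:|w\cdot x_y|\le2d\rho\}.$$

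Let $\theta\le\pi/2$ be the angle between the lines spanned by unit vectors $x$ and $x'$. Then
$$\min_\pm|x\pm x'|\le\sqrt2\sin\theta=\|xx^\top-x'x'^\top\|_F.$$
Writing $\delta=\|y(x)-y(x')\|_\infty$, we obtain
$$\rho(\delta-1)\le\sqrt2\sin\theta\le d\rho(\delta+1).\tag{6}$$
Hence $Z_{y(x)}$ contains $\{w\in W:|w\cdot x|\le\rho\}$, and each fiber of $y(\cdot)$ has $\mathcal D$-probability $O(\rho^{d-1})$. Condition (Z1) holds with $\varepsilon=C_3\rho$.

To verify (Z2), pick $y'\in A$. By (6), every $w\in Z_A$ satisfies $|w\cdot x_{y'}|\le4d\rho H$, and the angle between $x_y$ and $x_{y'}$ has sine at least $\rho H'/3$. The cone over $Z_y\cap Z_A$ in the unit ball thus lies in two slabs, of widths $O(\rho)$ and $O(\rho H)$, meeting at that angle. Its volume is
$$O\left(\frac{\rho\cdot\rho H}{\rho H'}\right)=O(\varepsilon H/H'),$$
as required.

**Reduction to covering.** Choose $\rho$ so that $\varepsilon=b/k$, where $b=O(\log k)$ is fixed below. Suppose the zones of $y(S)$ miss some $w\in W$. Then $|w\cdot x|>\rho$ for all $x\in S$. For large $k$, any unit vector at distance $\rho$ from $w$ lies in $V$ and agrees with $w$ on $S$. Therefore
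$$D(S)\ge\rho/(\pi K)=\Omega(b/k).$$
It remains to show that the zones of $y(S)$ are unlikely to cover $W$.

Put $L'=k^{d-1}/(qn)\le k^{d-2}$, and let $L_0$ be a large constant. If $L'<L_0$, take $b=1/2$. The zones have total measure at most $1/2$, and we are done.

**The union bound.** Otherwise take $b=c_1\log L'$. We choose $c_1$ below, and then $L_0$ large enough that $b\ge1$.

Fix $T\subseteq Y$. The event $T\subseteq y(S)$ requires distinct pool points to land in the $|T|$ prescribed fibers and all to be selected. By independence and the spread condition,
$$\Pr[T\subseteq y(S)]\le\big(Cqn\rho^{d-1}\big)^{|T|}\le\big(C_4b^{d-1}/L'\big)^{|T|}.$$

If $y(S)$ covers $W$, Lemma A.2 gives an $(a,N)$-critical subset of some size $s>k/(2b)$, with $aN\le5120\,bs$. For large $k$ we have $N\ge s\ge\log\Delta$. For each $s$ there are at most $(5120\,bs)^2$ pairs $(a,N)$. By Lemma A.5, there are therefore at most $e^{C_5bs}$ possible subsets of size $s$.

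Choose $c_1=1/(2C_5)$, so that $e^{C_5b}=\sqrt{L'}$. For large $L_0$, the probability of a cover is at most
$$\sum_{s>k/(2b)}\left(\frac{C_4(c_1\log L')^{d-1}}{\sqrt{L'}}\right)^s\le2^{1-k/(2b)}.$$
This tends to zero because $b=O(\log k)$. In both cases $b=\Omega(\log(2+L'))$, which proves Theorem 3.3. ∎
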